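# On the Limits of Slicing Policies for Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced mutual information averages the dependence between low-dimensional projections of two random vectors. Optimal slicing replaces the uniform average by a policy adapted to the data. We ask how much such a policy can gain. For arbitrary random vectors of dimensions greater than $k$, we prove that a policy $\sigma$ on $k$-dimensional slices collects at most $\mathrm{KL}(\sigma\|\text{uniform})+16k$ nats more than uniform slicing with $k+1$ dimensions. The bound requires no densities or moments, and it does not depend on the ambient dimensions. The extra dimension is necessary: at any fixed rank below the ambient dimensions, every strictly positive lower semicontinuous function of the slice is exactly the information profile of some pair with a smooth, possibly heavy-tailed, density.

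## 1 Introduction

Mutual information (MI) is hard to estimate in high dimension. Sliced MI avoids this difficulty by averaging the MI between random projections, of dimension one (Goldfeld and Greenewald, 2021) or $k$ (Goldfeld et al., 2022). Since many projections carry little information, Fayad and Ibrahim (2023) optimize the distribution of the slices while requiring it to stay diverse. They place the resulting measure between sliced MI and full MI.

This leaves open how much the optimization can achieve. Full MI may be infinite even when almost every slice carries little information. Data processing compares a slice only with the slices that contain it, so it gives no relation between a well-chosen slice and an unrelated random one.

**Contributions.**

1. *A law across ranks.* Every rank-$k$ policy is dominated by every rank-$(k+1)$ policy, up to $16k$ nats and terms linear in their relative entropies from uniform (Theorem 1). No slice of one policy needs to contain a slice of the other. In particular, the best of $m$ random slices exceeds uniform slicing at the next rank by at most $\log m+16k$ nats in expectation.
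2. *No law within a rank.* Lower semicontinuity is the only restriction on a strictly positive information profile (Theorem 2). At the same rank, the best of $m$ random slices can beat the uniform average by a factor arbitrarily close to $m$.

**Related work.** Goldfeld et al. (2022) show that uniform sliced MI increases with the rank, and they bound its Monte Carlo error under covariance and Fisher information assumptions. Tsur et al. (2023) study the single best slice, and Semenenko et al. (2025) show that sliced MI can saturate. Exponentially tilted slicing distributions were used for Wasserstein distances by Nguyen and Ho (2023).

The closest relatives of Theorem 1 are the projection theorems of Marstrand (1954) and Kaufman (1968), and their versions for other notions of dimension (Hunt and Kaloshin, 1997; Falconer and Howroyd, 1997). Those results compare growth exponents of a single set or measure. Here we need a bounded error for a difference of two entropies, each of which may be infinite. We use Kaufman's potential method and the variational bound of Barber and Agakov (2003). The additional step is a greedy partition whose label can be recovered from a random slice up to bounded entropy.

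Theorem 2 is an information-theoretic counterpart of Falconer's (1986) sets with prescribed projections, and of Cover and Van Campenhout's (1977) result on feature selection. Its proof adapts the classical Venetian blind construction and uses random hashing as in privacy amplification (Bennett et al., 1995). To our knowledge, both theorems are new.

## 2 Preliminaries

Logarithms are natural. Let $X\in\mathbb R^{d_x}$ and $Y\in\mathbb R^{d_y}$ be random vectors, and fix an integer $1\le k<\min(d_x,d_y)$. Write $\mathcal G_{k,d}$ for the set of $k$-dimensional subspaces of $\mathbb R^d$, and $\Pi_E$ for the orthogonal projection onto $E$.

A *slice of rank $k$* is a pair $z=(E,F)\in\mathcal Z_k:=\mathcal G_{k,d_x}\times\mathcal G_{k,d_y}$. The *profile* of $(X,Y)$ is
$$\mathcal I(z)=\mathcal I(\Pi_EX;\Pi_FY)\in[0,\infty].$$
MI is lower semicontinuous under weak convergence, so every profile is lower semicontinuous.

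A *policy* is a probability measure $\sigma$ on slices. We write $\gamma$ for the uniform measure on whichever space of subspaces or slices is in use, and set
$$\mathcal{SI}_\sigma=\int\mathcal I\,d\sigma,\qquad \mathcal{SI}_k=\int_{\mathcal Z_k}\mathcal I\,d\gamma,\qquad D(\sigma)=\mathrm{KL}(\sigma\|\gamma).$$

We repeatedly use the Donsker–Varadhan inequality: if $\mathrm{KL}(P\|Q)<\infty$, $\Phi\ge0$ and $\mathbb E_Q\Phi<\infty$, then
$$\mathbb E_P\log\Phi\le \mathrm{KL}(P\|Q)+\log\mathbb E_Q\Phi. \tag{DV}$$

## 3 Main Results

### 3.1 One more dimension

**Theorem 1.** *For every pair $(X,Y)$, every policy $\sigma$ of rank $k$ and every policy $\tau$ of rank $k+1$,*
$$\mathcal{SI}_\sigma\le \mathcal{SI}_\tau+D(\sigma)+5D(\tau)+16k .$$
*In particular, $\mathcal{SI}_\sigma\le\mathcal{SI}_{k+1}+D(\sigma)+16k$.*

The theorem follows from a one-sided statement, which also covers the case of an unsliced label.

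**Proposition 1.** *Let $X\in\mathbb R^d$ with $d>k$, and let $W$ take values in a standard Borel space. For probability measures $\sigma$ on $\mathcal G_{k,d}$ and $\tau$ on $\mathcal G_{k+1,d}$,*
$$\int\mathcal I(\Pi_EX;W)\,d\sigma(E)\le\int\mathcal I(\Pi_EX;W)\,d\tau(E)+D(\sigma)+5D(\tau)+8k .$$

**Corollary 1.** *Let $L=\mathcal{SI}_{k+1}+16k$.*

1. *Entropy-regularized optimal slicing satisfies*
$$\mathcal{SI}_k\le\sup_{\sigma:\,D(\sigma)<\infty}\{\mathcal{SI}_\sigma-D(\sigma)\}=\log\int_{\mathcal Z_k}e^{\mathcal I}d\gamma\le L .$$
2. *Suppose $L<\infty$, and let $z_1,\dots,z_m$ be independent uniform slices of rank $k$. Then $\mathbb E\max_j\mathcal I(z_j)\le L+\log m$. The average of the $\mathcal I(z_j)$ estimates $\mathcal{SI}_k$ with root mean square error at most $(L+2)/\sqrt m$.*
3. *Let $\sigma$ be a rank-$k$ policy with $D(\sigma)<\infty$, let $t>0$, and let $z$ be one uniform slice of rank $k+1$. With probability at least $1-e^{-t}$,*
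$$\mathcal I(z)\ge\mathcal{SI}_\sigma-D(\sigma)-16k-5t.$$
*If $\mathcal{SI}_\sigma=\infty$, then $\mathcal I(z)=\infty$ almost surely.*

**Remark 1.** The coefficient of $D(\sigma)$ cannot be lowered below $1/2$. Take $X\sim\mathcal N(0,I_3)$ and $Y=(X_1,0,0)$. Almost every slice of $Y$ determines $X_1$. A line $\theta$ then carries $-\frac12\log(1-\theta_1^2)$, and a plane with unit normal $\nu$ carries $-\log|\nu_1|$. Hence $\mathcal{SI}_2=1$. Conditioning $\gamma$ on $|\theta_1|\ge1-\epsilon$ gives $D(\sigma)=\log\frac1\epsilon$ and $\mathcal{SI}_\sigma\ge\frac12\log\frac1{2\epsilon}$.

In this example, the policy that is uniform on the coordinate axes collects infinite information, although its marginals have mean angle $\pi/3$. So relative entropy cannot be replaced by the angular diversity of Fayad and Ibrahim (2023).

### 3.2 Arbitrary profiles at a fixed rank

**Theorem 2.** *A function $\Psi:\mathcal Z_k\to(0,\infty]$ is the profile of some pair $(X,Y)$ if and only if it is lower semicontinuous. The pair can be chosen to have a bounded $C^\infty$ joint density.*

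Take $\Psi=1+K\mathbf 1_O$ with $O$ open and $0<\gamma(O)<1$, and let $\sigma=\gamma(\cdot\mid O)$. As $K\to\infty$, the gap $\mathcal{SI}_\sigma-\mathcal{SI}_k$ diverges while $D(\sigma)$ stays fixed. Thus Theorem 1 fails at equal ranks, whatever additive constant and relative entropy coefficients are used. Letting $\gamma(O)\to0$ afterwards gives the factor $m$ stated in the introduction.

**Remark 2.** Strict positivity cannot be dropped in general. Let $k=1$ and $d_x\ge3$, and suppose the profile vanishes whenever the direction $\theta$ applied to $X$ has $|\theta_1|\le1/2$. If a plane $E$ satisfies $|\Pi_Ee_1|<1/2$, characteristic functions show that $\Pi_EX$ is independent of $Y$. These planes form a nonempty open set, so Theorem 1 bounds $\mathcal{SI}_1$ by a constant depending only on $d_x$. A tall bump around $\theta=e_1$ is therefore not a profile, although it becomes one when any positive constant is added.

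## 4 Conclusion

At a fixed rank, a policy with bounded relative entropy can gain arbitrarily much over uniform slicing. One more random dimension on each side recovers all but a bounded part of that gain. The constant $16k$ is not optimized, and Theorem 1 is uninformative when all slices carry little information. The best coefficient of $D(\sigma)$ lies in $[1/2,1]$, and we do not determine it.

## A Proofs & Mathematical Details

### A.1 Proof of Proposition 1

We may assume that $D(\sigma)$ and $D(\tau)$ are finite. Put
$$l=k+1,\qquad \beta=k+\tfrac12 .$$
We will cut the law of $X$ into pieces that are at least $\beta$-dimensional. The inequality $\beta>k$ lets us compare the two ranks on each piece. The inequality $\beta<l$ lets a rank-$l$ slice identify the piece up to bounded entropy.

Let $A\in\mathbb R^{k\times d}$ and $B\in\mathbb R^{l\times d}$, and write $\mathbb E_0$ for expectation when their entries are independent standard Gaussians. Their row spaces are then uniform. Write $\mathbb E_\sigma$ and $\mathbb E_\tau$ for expectation after tilting by $d\sigma/d\gamma$ and $d\tau/d\gamma$, evaluated at the row space. These tilts have relative entropies $D(\sigma)$ and $D(\tau)$. The two integrals in the proposition equal $\mathbb E_\sigma\mathcal I(AX;W)$ and $\mathbb E_\tau\mathcal I(BX;W)$.

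Whenever we apply (DV) to a family of functions $\Phi$, their Gaussian means are uniformly bounded. Applying (DV) to $1+\Phi$ bounds the positive parts of the logarithms, which justifies exchanging the integrals.

In Lemmas 1 and 2, $W$ takes finitely many values, and $X$ lies in the unit ball and has a bounded density. Let $\mu$ be the law of $X$ and $\mu_w$ its law given $W=w$. Define
$$V_w(x)=\int|x-x'|^{-k}d\mu_w(x'),\qquad J=\mathbb E\log V_W(X).$$
Since $k<d$, the number $J$ is finite.

**Lemma 1.** $\ \mathbb E_\sigma\mathcal I(AX;W)\le J+D(\sigma)+k\log2$.

*Proof.* Let $0<\epsilon<1$ and let $\xi\sim\mathcal N(0,I_k)$ be independent of everything else. Write $\varphi_\epsilon$ for the centered Gaussian density with variance $\epsilon^2$ in each coordinate, and $g$ for the density of $\mathcal N(0,2I_k)$. Given $A$ and $W=w$, the vector $AX+\epsilon\xi$ has density $p_w(y)=\int\varphi_\epsilon(y-Ax')\,d\mu_w(x')$. Therefore
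$$\mathcal I(AX+\epsilon\xi;W)\le\mathbb E\log\frac{p_W}{g}(AX+\epsilon\xi).\tag{1}$$

Fix distinct $x,x'$ in the unit ball. Let $u$ and $v$ be the first coordinates of $A(x-x')+\epsilon\xi$ and $Ax+\epsilon\xi$. Under $\mathbb E_0$, the pair $(u,v)$ is centered Gaussian, and
$$\mathbb E_0\varphi_\epsilon(u)\le(2\pi)^{-1/2}|x-x'|^{-1}.$$
Tilting by $\varphi_\epsilon(u)$ keeps $v$ centered Gaussian and does not increase its variance, which is at most $1+\epsilon^2$. Hence
$$\mathbb E_0\big[\varphi_\epsilon(u)\sqrt{4\pi}\,e^{v^2/4}\big]\le\frac{2}{\sqrt{1-\epsilon^2}\,|x-x'|}.$$
Multiplying over the $k$ independent coordinates and integrating in $x'$ gives
$$\mathbb E_0\frac{p_w}{g}(Ax+\epsilon\xi)\le2^k(1-\epsilon^2)^{-k/2}V_w(x).$$
Apply (DV) in $(A,\xi)$ for each $(w,x)$ and substitute in (1). Let $\epsilon\to0$, using lower semicontinuity and Fatou's lemma. $\square$

**Lemma 2.** *Suppose also that every ball of radius $r$ has $\mu$-measure at most $2r^\beta$. Then*
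$$J\le\mathbb E_\tau\mathcal I(BX;W)+2D(\tau)+k\log2+\log(4k+1).$$

*Proof.* For $B$ of full rank, put
$$U_w(y)=\int|y-Bx'|^{-k}d\mu_w(x'),\qquad U(y)=\int|y-Bx'|^{-k}d\mu(x').$$
These are finite because the projected densities are bounded and $k<l$. For each $y$, the map $w\mapsto\Pr(W=w)U_w(y)/U(y)$ is a probability distribution. Its relative entropy from the true posterior is nonnegative, which gives
$$\mathcal I(BX;W)\ge\mathbb E\log U_W(BX)-\mathbb E\log U(BX).\tag{2}$$

Let $\zeta\sim\mathcal N(0,I_l)$. We can write $U_w(Bx)=V_w(x)\int|Bu|^{-k}d\nu_{w,x}(u)$, where $\nu_{w,x}$ is a probability measure on unit vectors that does not depend on $B$. Jensen's inequality, followed by (DV) with $\Phi=|Bu|^k$, gives
$$\mathbb E_\tau\log U_w(Bx)\ge\log V_w(x)-D(\tau)-\log\mathbb E|\zeta|^k.\tag{3}$$
The hypothesis on balls implies
$$\int|x-x'|^{-k}d\mu(x')\le1+k\int_0^1 2r^{\beta-k-1}dr=4k+1 .$$
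So (DV) with $\Phi=U(Bx)$ gives
$$\mathbb E_\tau\log U(Bx)\le D(\tau)+\log(4k+1)+\log\mathbb E|\zeta|^{-k}.\tag{4}$$
Finally, set
$$a_k=\mathbb E|\zeta|^k\,\mathbb E|\zeta|^{-k}=\frac{\sqrt\pi\,\Gamma(k+\frac12)}{\Gamma(\frac{k+1}2)^2}.$$
We have $a_1=\pi/2$, $a_2=3$ and $a_{k+2}<4a_k$, so $a_k\le2^k$. Combining (2), (3) and (4) proves the lemma. $\square$

**Lemma 3.** *Let $\mu$ be a probability measure on $\mathbb R^d$ with bounded density. There are finitely or countably many disjoint sets $S_1,S_2,\dots$ of masses $q_i>0$, with $\sum_i q_i=1$, such that $S_i$ lies in a ball with center $c_i$ and radius $r_i$, and*
$$\mu\Big(Q\cap\bigcup_{j\ge i}S_j\Big)\le2q_i\,(r/r_i)^\beta\quad\text{for every ball }Q\text{ of radius }r.\tag{5}$$

*Proof.* Start with $R_1=\mathbb R^d$. Given $R_i$ of positive mass, let $\lambda_i$ be the supremum of $\mu(Q\cap R_i)/r^\beta$ over all balls $Q$, where $r$ is the radius of $Q$. It is finite because $\mu(Q)\le\min(1,Cr^d)$ and $\beta<d$. Choose a ball $Q_i$ attaining at least $\lambda_i/2$, and set $S_i=Q_i\cap R_i$ and $R_{i+1}=R_i\setminus S_i$. This gives (5).

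If the process never stops, then $q_i\to0$. Since $q_i\le Cr_i^d$,
$$\lambda_i\le2q_ir_i^{-\beta}\le2C^{\beta/d}q_i^{1-\beta/d}\to0.$$
Hence $\bigcap_iR_i$ has measure zero. $\square$

**Lemma 4.** *In Lemma 3, let $X\sim\mu$ and let $Z$ be the index with $X\in S_Z$. Then*
$$\mathbb E_\tau H(Z\mid BX)\le3D(\tau)+1+\log(4l)+l\log2 .$$

*Proof.* For fixed $B$, put $\pi_i=\Pr(Z=i\mid BX)$ and $T_i=\sum_{j\ge i}\pi_j$. Since $\pi_i=T_i-T_{i+1}$,
$$\sum_i\pi_i\log\frac1{T_i}\le\int_0^1\log\frac1t\,dt=1.$$
Therefore
$$H(Z\mid BX)\le1+\sum_iq_i\,\mathbb E\Big[\log\frac{T_i}{\pi_i}\,\Big|\,Z=i\Big].\tag{6}$$
Let $X^i=(X-c_i)/r_i$ and
$$M_i(B)=q_i^{-1}\,\mathbb E\big[e^{-|BX^i|^2/2}\,\mathbf 1_{Z\ge i}\big].$$
Given $Z=i$, the mean of $(T_i/\pi_i)e^{-|BX^i|^2/2}$ is at most $M_i(B)$. Jensen's inequality yields
$$\mathbb E\Big[\log\frac{T_i}{\pi_i}\,\Big|\,Z=i\Big]\le\log M_i(B)+\tfrac12\mathbb E\big[|BX^i|^2\mid Z=i\big].\tag{7}$$

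For the first term, note that $\mathbb E_0e^{-|Bv|^2/2}=(1+|v|^2)^{-l/2}\le\min(1,|v|^{-l})$. By (5),
$$\mathbb E_0M_i(B)\le\int_1^\infty lt^{-l-1}\cdot2t^\beta\,dt=4l .$$
Thus $\mathbb E_\tau\log M_i(B)\le D(\tau)+\log(4l)$.

For the second term, $|X^i|\le1$ on $\{Z=i\}$. For $|v|\le1$ we have $\mathbb E_0e^{|Bv|^2/4}\le2^{l/2}$, so (DV) gives $\frac12\mathbb E_\tau|Bv|^2\le2D(\tau)+l\log2$. Substitute both bounds in (7) and (6). $\square$

We now prove the proposition.

**Step 1: $W$ is finite and $X$ has a bounded density.** Take $Z$ from Lemma 4. By (5), the law of $(X^i,W)$ given $Z=i$ satisfies the hypotheses of Lemmas 1 and 2. Translating and dilating $X$ does not change the information in any slice. Averaging the two lemmas over $i$ therefore gives
$$\mathbb E_\sigma\mathcal I(AX;W\mid Z)\le\mathbb E_\tau\mathcal I(BX;W\mid Z)+D(\sigma)+2D(\tau)+2k\log2+\log(4k+1).$$
Add the finite number $\mathcal I(Z;W)$ to both sides. By the chain rule,
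$$\mathcal I(AX;W)\le\mathcal I(Z;W)+\mathcal I(AX;W\mid Z),$$
$$\mathcal I(Z;W)+\mathcal I(BX;W\mid Z)\le\mathcal I(BX;W)+H(Z\mid BX).$$
Lemma 4 now gives the proposition, with constant
$$1+(3k+1)\log2+\log\big((4k+1)(4k+4)\big)\le8k .$$

**Step 2: The general case.** For finite $W$, apply Step 1 to $X+\epsilon\xi$, where $\xi$ is an independent standard Gaussian vector in $\mathbb R^d$. Removing the noise can only increase the right side, by data processing. On the left side, let $\epsilon\to0$ and use lower semicontinuity and Fatou's lemma.

For general $W$, apply this to a refining sequence of finite quantizations that generates the $\sigma$-algebra of $W$. Monotone convergence completes the proof. $\blacksquare$

### A.2 Proof of Theorem 1

We may assume that $D(\sigma)$ and $D(\tau)$ are finite. Let $(E,F)\sim\sigma$ and $(E',F')\sim\tau$ be independent. Write $\sigma_2$ for the law of $F$ and $\tau_1$ for the law of $E'$.

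Condition on $F$ and apply Proposition 1 to $X$, with $W=\Pi_FY$:
$$\mathcal{SI}_\sigma\le\mathbb E\,\mathcal I(\Pi_{E'}X;\Pi_FY)+\mathbb ED(\sigma(\cdot\mid F))+5D(\tau_1)+8k .$$
Next, condition on $E'$ and apply it to $Y$, with $W=\Pi_{E'}X$:
$$\mathbb E\,\mathcal I(\Pi_{E'}X;\Pi_FY)\le\mathcal{SI}_\tau+D(\sigma_2)+5\,\mathbb ED(\tau(\cdot\mid E'))+8k .$$
Combine the two bounds using the chain rule for relative entropy. $\blacksquare$

#### A.2.1 Proof of Corollary 1

1. The equality is the Gibbs variational principle, applied to $\min(\mathcal I,n)$ with $n\to\infty$. The choice $\sigma=\gamma$ gives the lower bound. Theorem 1 with $\tau=\gamma$ gives the upper bound.

2. By Jensen's inequality, $\mathbb E\max_j\mathcal I(z_j)\le\log\mathbb E\sum_je^{\mathcal I(z_j)}\le L+\log m$. By Markov's inequality, $\gamma(\mathcal I>L+t)\le e^{-t}$. Hence $\|\mathcal I\|_{L^2(\gamma)}\le L+\sqrt2$, which gives the error bound.

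3. Suppose $S=\{z\in\mathcal Z_{k+1}:\mathcal I(z)<a\}$ has positive measure, where $a<\infty$. Theorem 1 with $\tau=\gamma(\cdot\mid S)$ gives
$$\mathcal{SI}_\sigma\le a+D(\sigma)+16k+5\log\frac1{\gamma(S)}.$$
Both claims follow. $\blacksquare$

### A.3 Proof of Theorem 2

Necessity was noted in Section 2. For sufficiency, we first build a message that can be read from a small window of subspaces and is almost invisible outside a comparable window.

Give $\mathcal G_{k,d}$ the metric $\|\Pi_E-\Pi_{E'}\|_{\rm op}$, and give $\mathcal Z_k$ the maximum of the two metrics. A *frame* is a $k\times d$ matrix with orthonormal rows.

**Lemma 5.** *For $1\le k<d$ there is $c\in(0,1)$ with the following property. Given $E_0\in\mathcal G_{k,d}$, $\delta\in(0,1)$, an integer $M\ge2$ and $\eta>0$, there are smooth compactly supported densities $p_1,\dots,p_M$ on $\mathbb R^d$ such that, for any $W\in\{1,\dots,M\}$ and $X$ with conditional density $p_W$:*

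1. *$\Pi_EX$ determines $W$ whenever $\operatorname{dist}(E,E_0)<c\delta$;*
2. *$\mathcal I(\Pi_EX;W)\le\eta$ whenever $\operatorname{dist}(E,E_0)\ge\delta$.*

*Proof.* Rotate so that $E_0=\mathbb R^k\times\{0\}$. For $H\in\mathbb R^{k\times(d-k)}$, let $E_H$ be the row space of $(I_k\ \ H)$. Its distance from $E_0$ is $\|H\|_{\rm op}/(1+\|H\|_{\rm op}^2)^{1/2}$, and all other subspaces are at distance $1$. Put $O=\{E_H:\|H\|_{\rm op}<1\}$.

It suffices to find $c\le1/2$ for which we can obtain property 1 when $\|H\|_{\rm op}\le2c$ and property 2 outside $O$. Indeed, multiplying the last $d-k$ coordinates of $X$ by $1/\delta$ shrinks both windows by the factor $\delta$ in the coordinate $H$. Below, $C$ denotes constants depending only on $k$ and $d$.

**Step 1: A path that degenerates for every subspace outside $O$.** Let $A=(A_1\ A_2)$ be a frame whose row space lies outside $O$. Then $A_2\ne0$. Since $A$ has rank $k$, the matrix $P=A_1+A_2T_0$ is invertible for some $T_0\in\mathbb R^{(d-k)\times k}$. The identity
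$$\det(P+A_2ab^\top)=(1+b^\top P^{-1}A_2a)\det P$$
shows that $T\mapsto\det(A_1+A_2T)$ takes both signs.

These frames form a compact set, so finitely many matrices $T$ exhibit both signs for all of them. Join those matrices by a Lipschitz path $T(t)$ on $[0,\frac12]$, and keep it constant on $[\frac12,1]$. Set
$$V(t)=\begin{pmatrix}I_k\\T(t)\end{pmatrix}.$$
For every frame $A$ outside $O$, the matrix $AV(t_0)$ is singular for some $t_0\le\frac12$.

**Step 2: Points that stay separated near $E_0$.** Let $n\ge2$ and $\rho=\frac12(1-\frac1n)$. For $u=(u_1,\dots,u_n)$ with $u_i\in\{0,1\}^k$, define
$$x_u=\sum_{i=1}^n\rho^iV(i/n)u_i .$$
There are $N=2^{nk}$ such sequences.

Take $A=(I_k\ \ H)$ with $\|H\|_{\rm op}\le2c$, and put $P_i=AV(i/n)=I_k+HT(i/n)$. We can fix $c$, independently of $n$, so that in the $\ell_\infty$ operator norm
$$\|P_i^{-1}\|\le2,\qquad\|P_i^{-1}P_{i+j}\|\le1+\frac{j}{4n}.$$
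If $u$ and $u'$ first differ at index $i$, then
$$\begin{aligned}\|P_i^{-1}A(x_u-x_{u'})\|_\infty&\ge\rho^i\Big(1-\sum_{j=1}^{n-i}\rho^j\big(1+\tfrac j{4n}\big)\Big)\\&\ge\rho^i\Big(\frac2{n+1}-\frac1{2n}+\frac{n-1}{n+1}\rho^{n-i}\Big)\ge\frac{\rho^n}3 .\end{aligned}$$
Since $\rho^n\ge2^{-n}/4$, we obtain $|A(x_u-x_{u'})|\ge2^{-n}/24$.

Let $\xi$ have a fixed smooth radial density supported in the unit ball, and let $f_u$ be the density of $x_u+2^{-n}\xi/100$. Because $\|A\|_{\rm op}\le2$, the images under $A$ of the supports of the $f_u$ are disjoint.

**Step 3: The projections outside $O$ have small support.** Let $A$ be a frame outside $O$. Choose $t_0\le\frac12$ and a unit vector $b$ with $b^\top AV(t_0)=0$. Put $s=\lfloor nt_0\rfloor$.

The projected tail $\sum_{i>s}\rho^iAV(i/n)u_i$ has norm at most $C2^{-s}$. Its component along $b$ is at most
$$C\sum_{i>s}2^{-i}\,\frac{i-s}{n}\le \frac{C2^{-s}}n.$$
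The noise satisfies both bounds as well, because $s\le n/2$. So each of the $2^{sk}$ prefixes $(u_1,\dots,u_s)$ contributes a set of volume at most $C2^{-sk}/n$.

Write $f_u^A$ for the density of the image of $f_u$ under $A$. All the $f_u^A$ are supported in a single set of volume at most $C/n$, and each is bounded by $CN$.

**Step 4: Random labels.** Assign independent uniform labels $h(u)\in\{1,\dots,M\}$, and define
$$e_w(A)=\Big\|\frac MN\sum_{h(u)=w}f_u^A-\frac1N\sum_uf_u^A\Big\|_1 .$$
The function inside the norm has mean zero, and its variance integrates to at most $MN^{-2}\sum_u\|f_u^A\|_2^2\le CM$. By Step 3 and the Cauchy–Schwarz inequality, $\mathbb Ee_w(A)\le C\sqrt{M/n}$ for frames outside $O$.

Changing one label changes $e_w(A)$ by at most $M/N$. The bounded differences inequality (McDiarmid, 1989) gives
$$\Pr\big(e_w(A)>\mathbb Ee_w(A)+n^{-1/2}\big)\le\exp\big(-2N/(nM^2)\big).$$
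Since $\xi$ is radial, changing the frame only translates $f_u^A$. Hence $e_w$ is $CM2^n$-Lipschitz in $A$. The frames outside $O$ have a $4^{-n}$-net of size at most $e^{Cn}$. A union bound shows that for large $n$ we can fix labels with
$$\epsilon_n:=\max_w\sup_{A\text{ outside }O}e_w(A)\longrightarrow0 .$$

For large $n$, every label is then used. Let $p_w$ be the average of the $f_u$ with $h(u)=w$. Step 2 gives property 1.

For property 2, renormalizing costs at most $\epsilon_n$ in $L^1$, so each $p_w^A$ is within $2\epsilon_n$ of $N^{-1}\sum_uf_u^A$. It is therefore within $4\epsilon_n$ of $\bar p=M^{-1}\sum_wp_w^A$. Since $p_w^A\le M\bar p$ and $t\log t\le M|t-1|$ on $[0,M]$,
$$\mathcal I(AX;W)\le\max_w\mathrm{KL}(p_w^A\|\bar p)\le4M\epsilon_n .$$
This is at most $\eta$ for large $n$. $\square$

**Blocks.** Let $c$ be the smaller of the constants for $d_x$ and $d_y$. Given $z_0\in\mathcal Z_k$, a radius $\delta\in(0,1)$, a height $K>0$ and a tolerance $\eta>0$, choose a finite $W$ with entropy $K$. Use Lemma 5 on each side to draw two vectors that are conditionally independent given $W$. We call this pair a *block*. By data processing, its profile $G$ satisfies
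$$K\,\mathbf 1\{\operatorname{dist}(z,z_0)<c\delta\}\le G(z)\le K\,\mathbf 1\{\operatorname{dist}(z,z_0)<\delta\}+\eta .\tag{8}$$

We will choose independent blocks $(X_n,Y_n)$ with profiles $G_n$, together with dilation factors $R_n$. Let $S$ and $S'$ be independent of each other and of the blocks, each equal to $n\ge1$ with probability $2^{-n}$. The final pair is
$$X=R_SX_S,\qquad Y=R_{S'}Y_{S'}.$$

Let $X^{(n)}$ equal $X$ if $S\le n$ and a special symbol $\star$ otherwise. Define $Y^{(n)}$ in the same way using $S'$, and let every projection fix $\star$. Write $F_n$ for the profile of $(X^{(n)},Y^{(n)})$. It depends only on the first $n$ blocks and dilations, and $F_0=0$.

**Lemma 6.** *Each $F_n$ is finite and continuous. Given the first $n$ blocks, $R_1,\dots,R_{n-1}$ and $\eta>0$, every sufficiently large $R_n$ satisfies*
$$F_{n-1}+4^{-n}G_n-\eta\le F_n\le F_{n-1}+4^{-n}G_n\quad\text{on }\mathcal Z_k .$$

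*Proof.* The two sides are conditionally independent given the first $n$ messages, which take finitely many values. The ratio of the projected joint density to the product of its marginals is therefore bounded by a constant $C_n$, uniformly over slices. Both densities depend continuously in $L^1$ on the frames. The function $p\log(p/q)$ is continuous and bounded in absolute value by a multiple of $q$ on $\{0\le p\le C_nq\}$. Generalized dominated convergence gives the first claim.

For the second, reveal on each side whether its index is less than, equal to, or greater than $n$. The joint law then differs from the product of its marginals only when both indices are less than $n$ or both equal $n$. These two cases contribute $F_{n-1}$ and $4^{-n}G_n$ to the MI. Forgetting the revealed flags gives the upper bound.

The loss from forgetting the flags is at most the sum of their conditional entropies given the respective projections. The earlier dilated blocks lie in a fixed ball. A projection of the $n$th dilated block falls in that ball with probability $O(R_n^{-k})$, uniformly over slices, because the undilated projected densities are uniformly bounded. By Fano's inequality, the loss tends to zero uniformly as $R_n\to\infty$. $\square$

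We now realize $\Psi$. Since it is positive and lower semicontinuous on a compact metric space, there are finite continuous functions $0<\Psi_1\le\Psi_2\le\cdots$ increasing to $\Psi$. We add blocks in rounds.

**Step 1: One round closes a fixed fraction of the gap.** Suppose round $r$ starts with $n$ blocks and $\Delta:=\Psi_r-F_n>0$. This holds for $r=1$. By continuity and compactness, choose $\delta<1$ so that $\Delta(z)\le2\Delta(z')$ whenever $\operatorname{dist}(z,z')<\delta$.

Take a maximal $c\delta$-separated set $z_1,\dots,z_m$. The balls of radius $c\delta$ around these points cover $\mathcal Z_k$. By volume comparison, the balls of radius $\delta$ overlap at most $\Lambda$ times, where $\Lambda$ depends only on $k,d_x,d_y$.

For $j=1,\dots,m$, let block $n+j$ have center $z_j$, radius $\delta$ and height $4^{n+j}\Delta(z_j)/(8\Lambda)$. Use the tolerance $\eta=\min\Delta/(32\Lambda m)$ both in (8) and in Lemma 6. Then
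$$\frac{\Delta}{32\Lambda}\le\frac{\Delta}{16\Lambda}-m\eta\le F_{n+m}-F_n\le\frac\Delta4+m\eta\le\frac\Delta2 .\tag{9}$$
In particular $F_{n+m}<\Psi_r\le\Psi_{r+1}$, so the next round can begin.

**Step 2: The limit.** Let $n_r$ be the number of blocks after round $r$. For $s\le r$, (9) gives
$$\Psi_s-F_{n_{r+1}}\le\Big(1-\frac1{32\Lambda}\Big)(\Psi_s-F_{n_r}).$$
Since also $F_{n_r}\le\Psi$, we conclude that $F_{n_r}\to\Psi$ pointwise.

Let $\mathcal I$ be the profile of $(X,Y)$. Replacing $\star$ by $0$ cannot increase $F_n$, and the resulting pairs converge almost surely to $(X,Y)$. Lower semicontinuity gives $\mathcal I\le\Psi$.

Conversely, $\Pi_EX^{(n)}$ is a function of $\Pi_EX$ and $\mathbf 1_{S>n}$, and the same holds on the other side. Hence
$$F_n\le\mathcal I+2H(\mathbf 1_{S>n}).$$
Taking $n=n_r\to\infty$ gives $\mathcal I\ge\Psi$.

**Step 3: Smoothness.** When choosing $R_n$, also take it so large that the joint and marginal densities of the $n$th dilated block have all derivatives of order at most $n$ bounded by $1$. The density of $(X,Y)$ is a mixture of these joint densities and of products of these marginals. The mixture converges uniformly together with its derivatives of every order, so it is bounded and $C^\infty$. $\blacksquare$
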